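# Concurrent Reinforcement Learning in Contextual MDPs without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner controls $H$ trajectories of length $T$ whose steps are interleaved in an arbitrary order. Each trajectory follows one of $K$ unknown, equally likely MDPs with $S$ states, $A$ actions and diameter at most $D$. The learner is never told which one. Hallak, Di Castro and Mannor (2015) suggested that the regret in this setup should be the sum of an identification cost for each trajectory and a learning cost shared by all of them. We prove such a bound without assuming that the contexts can be told apart. Once $T$ exceeds a polynomial in $S,A,D,K$ and $\log H$, the regret is
$$\widetilde O\big(H\sqrt{DKT}+K^5\sqrt{DSAHT}\big).$$
Every learner suffers $\Omega(H\sqrt{DKT}+\sqrt{DKSAHT})$. For a bounded number of contexts, the minimax regret is therefore $\sqrt{D(H+SA)HT}$ up to logarithms, for every interleaving.

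## 1 Introduction

In a Contextual Markov Decision Process (CMDP; Hallak et al., 2015), a hidden static context selects the MDP that governs a trajectory. Trajectories with the same context could share their data, but the learner does not know which trajectories these are.

The usual remedy is to assume that the models are well separated, cluster the trajectories, and learn each cluster. The resulting bounds deteriorate as the separation shrinks. This leaves out the hardest instances, in which two contexts call for different actions although no single trajectory has enough data to find where they differ.

### 1.1 Motivation for Concurrent Trajectories

A website serves many users at once, and it has no control over whose request comes next. It cannot wait for one user's history to end before serving another. Hallak et al. (2015, Section 3.3) proposed this *concurrent* setup as an extension of their model. For equally likely contexts they suggested, without proof, a regret of
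$$O\big(HT_{EC}+\sqrt{THK}\big),$$
where $T_{EC}$ is the time spent identifying a context. They left the formulation and its analysis open.

We prove a bound of this form with no separation, no mixing assumption, no resets, and no restriction on the order of the steps. Up to logarithms, the role of $T_{EC}$ is played by $\sqrt{DKT}$, a cost that is unavoidable even when all $K$ models are known. For bounded $K$, the shared term is one that is unavoidable even when all contexts are revealed. So hiding both the models and the contexts costs only the sum of what each costs alone. About $SA$ trajectories suffice to remove the size of the MDP from the leading term.

### 1.2 Related Literature

Concurrent reinforcement learning (RL) was studied by Silver et al. (2013). Guo and Brunskill (2015) gave sample complexity bounds for it when the MDPs are identical or separated by a gap.

For trajectories that arrive one after another, Brunskill and Li (2013), Hallak et al. (2015) and Nguyen and Mehta (2023) also assume separation. The last of these allows adversarial contexts and pays $\widetilde O(DSA/\lambda^2)$ per trajectory at separation $\lambda$.

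The other closest settings compare with ours as follows.

1. In **latent MDPs** the benchmark is the best policy that does not see the context. Learning it takes a number of episodes exponential in $K$ (Kwon et al., 2021, 2024), unless further conditions such as separation hold (Chen et al., 2024).
2. With **known models**, Chen et al. (2022) bound the regret of one trajectory by $\widetilde O(D\sqrt{K^3T})$ and prove a lower bound of $\Omega(\sqrt{DKT})$.
3. **Latent bandits** (Maillard and Mannor, 2014; Pal et al., 2023) are the case $S=1$. For randomly arriving users, Lee et al. (2023) obtain $\widetilde O(\sqrt{K^3(H+A)HT})$ without separation. This is the closest precedent for our rate. Our first term has a better dependence on $K$, and our second term a worse one.
4. In **contextual bandits with corrupted users**, Kwon et al. (2022) show that sharing data loses a factor $\min\{S,A\}$. A direct approach to our problem meets the same factor, and most of our work goes into avoiding it.

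Several ideas are borrowed. Kong et al. (2020) find hidden structure from products of independent measurements. The scan over sparse directions comes from sparse principal component detection (Berthet and Rigollet, 2013). Progress through a doubling determinant is used by Awerbuch and Kleinberg (2008). Using a small subsample to analyze a larger one is in the spirit of Cohen et al. (2015).

### 1.3 Paper Structure

Section 2 defines the model. Section 3 states the results, describes the algorithm, and derives the upper bound from two lemmas. Section 4 lists open problems. The appendices prove the two lemmas and the lower bound.

## 2 Concurrent Contextual MDPs

**Definition 1.** Let $\mathcal X$ be the set of $N=SA$ state-action pairs. An **MDP** assigns to each $x\in\mathcal X$ a joint law $p(\cdot|x)$ of a reward $r\in\{0,1\}$ and a next state $s'$. It has **diameter** at most $D$ if every state can be reached from every other in expected time at most $D$.

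Rewards in $[0,1]$ reduce to this case by randomized rounding. We take $D\ge1$.

Such an MDP has an optimal gain $g$ and a bias function $v$ with values in $[0,D]$ (Puterman, 1994; Jaksch et al., 2010). The *action gaps*
$$\Delta(s,a)=g+v(s)-\mathbb E[r+v(s')\mid s,a]$$
lie in $[0,D+1]$, and every state has an action with gap zero. Hence any policy satisfies, over any $\ell$ steps,
$$\Big|\,\mathbb E\sum r_t-\ell g+\mathbb E\sum\Delta(x_t)\Big|\le D. \tag{1}$$

**Definition 2.** A **CMDP** is a list of $K$ MDPs on the same states and actions, each of diameter at most $D$. We write $g_c$ for the optimal gain of context $c$.

The MDPs may be arbitrarily close, or even equal.

### 2.1 General Setup

Each trajectory $h$ has an arbitrary initial state and a hidden context $c_h$. The contexts are independent and uniform on $\{1,\dots,K\}$.

A *schedule* specifies which trajectory moves at each time. It is fixed in advance and unknown to the learner. When a trajectory is called, the learner chooses its action using all data seen so far, and then observes the reward and the next state. Round-robin and one-after-another are both valid schedules.

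The learner knows $S,A,D,K$. It also knows that at most $H$ trajectories appear and that their lengths $T_h$ are at most $T$. Section 3.3 removes the knowledge of $H$ and $T$.

## 3 Problem Definition and Solution

**Definition 3.** The **regret** is
$$\mathrm{Regret}=\mathbb E\sum_h\Big(T_h\,g_{c_h}-\sum_{t=1}^{T_h}r_{h,t}\Big).$$

By (1), this is within $HD$ of the regret of Hallak et al. (2015), which compares with the finite-horizon optimum of each context.

Our solution has four parts.

> **Alg. 1: Localize.** Build rough models in which the value of a nearly optimal policy is linear in $N$ unknowns.
>
> **Alg. 2: Discover.** Find $\widetilde O(K)$ measurements that account for every relevant difference between contexts.
>
> **Alg. 3: Classify.** Use these measurements to give each trajectory a more accurate model.
>
> **Alg. 4: Schedule.** Pass trajectories that run ahead to a copy of the procedure that needs fewer participants.

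Below, $C$ denotes an absolute constant that may change between uses, and $\widetilde O$ hides powers of $\log(HT)$.

**Theorem 1.** There is a learner such that, for every CMDP and every schedule,
$$\mathrm{Regret}\le\widetilde O\big(H\sqrt{DKT}+K^5\sqrt{DSAHT}\big)+H\,\big(2DSAK\log(2H)\big)^{C}.$$

**Theorem 2.** Let $S\ge5$, $A\ge2$, $2\le K\le\min\{H,SA/5\}$, $D\ge C\log S$ and $T\ge CDSA$. Fix any learner and any schedule of $H$ trajectories of length $T$. Some CMDP with at most $S$ states forces
$$\mathrm{Regret}=\Omega\big(H\sqrt{DKT}+\sqrt{DKSAHT}\big).$$

The last term of Theorem 1 does not grow with $T$. For long trajectories the two theorems match in $H,T,S,A$ and $D$, up to logarithms. They also match in $K$ when $H\ge K^9SA$.

### 3.1 Discussion

An informal example shows the difficulty. Let states be visited uniformly, and let each state have one secret action. This action earns $\frac12+\varepsilon$ in one context and $\frac12-\varepsilon$ in the other. All other actions earn $\frac12$. Take $\varepsilon$ slightly above $T^{-1/2}$.

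Averages over trajectories reveal nothing, and a single trajectory can evaluate only a few policies to accuracy $\varepsilon$. The secret shows up only in correlations within a trajectory. Estimating all these correlations directly takes about $SA\min\{S,A\}$ trajectories.

Algorithm 2 needs only about $SA$. It first spends its budget on a small random part of the MDP and finds a few secret actions. Their rewards give a faint signal of the context, far too weak to classify any trajectory. Still, correlating against this signal lets the same budget search a larger part, which yields a stronger signal. Logarithmically many rounds finish the job.

In a general CMDP there may be many such signals, of very different strengths, and some may lead nowhere. The proof treats them together through the spectrum of the measurements found so far.

### 3.2 The Algorithms and Their Guarantees

Let $L=C_0\log(HT)$ for a large constant $C_0$. We use two notations:

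- $a\lesssim b$ means $a\le L^Cb$;
- $a\lessapprox b$ means $a\le(DSAKL)^Cb$.

If $T$ is below a fixed polynomial in $DSAK\log(2H)$, Theorem 1 follows from $\mathrm{Regret}\le HT$. We may therefore assume that every factor hidden by $\lessapprox$ is at most $T^{0.001}$.

"W.h.p." means with failure probability at most $(HT)^{-6}$. We use at most $(HT)^3$ such events, so their failures contribute negligible regret.

**Staged protocols.** A *staged protocol with pool size $n$* is a sequence of slots of fixed lengths. Each trajectory passes through the slots on its own clock. The *pool* of a slot consists of the first $n$ trajectories to finish it, and the instructions for the next slot are computed from the pools' data. A trajectory that finishes a slot before its pool is complete *leaves* the protocol.

The schedule and the slot lengths are fixed, so the pools are deterministic sets. If $n\ge KL$, then w.h.p. each pool has between $n/2K$ and $2n/K$ members of each context. We condition on contexts for which this holds.

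**Definition 4.** A **local model** for a class of contexts consists of:

- a finite set of *basic plans*, whose mixtures $\pi$ are called *plans*;
- known affine maps $\pi\mapsto o_\pi\in\mathbb R$ and $\pi\mapsto d_\pi\in[0,1]^{\mathcal X}$;
- known weights $w(x)$ with $\sum_xd_\pi(x)w(x)^2\le16D$ for every plan;
- an unknown vector $\nu_c\in[-1,1]^{\mathcal X}$ for each context in the class.

For $z\in\mathbb R^{\mathcal X}$ define
$$V_z(\pi)=o_\pi+\sum_xd_\pi(x)w(x)z(x),\qquad \mathrm{Gap}_z(\pi)=\max V_z-V_z(\pi),$$
and $\|z\|_\pi^2=\sum_xd_\pi(x)z(x)^2$. We write $V_c$ and $\mathrm{Gap}_c$ when $z=\nu_c$. By Cauchy–Schwarz,
$$|V_z(\pi)-V_{z'}(\pi)|\le4\sqrt D\,\|z-z'\|_\pi. \tag{2}$$

**Lemma 1 (Algorithm 1).** Three slots, with regret at most $T^{0.49}$ per trajectory, achieve the following w.h.p. The contexts are partitioned into classes, each continuing trajectory knows its class, and each class has a local model with these properties.

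1. $\mathrm{Gap}_c(\pi)$ and $\mathrm{Gap}_{\mathbf 0}(\pi)$ are at most $T^{-0.4}$ for all plans, where $\mathbf 0$ is the zero vector.
2. A trajectory can *follow* a basic plan for $t\le T$ steps, with regret at most $t\,\mathrm{Gap}_c(\pi)+T^{0.49}$.
3. A trajectory can *probe* any plan for a time $t\le16T$. This takes $\lesssim t+T^{0.84}$ steps and has regret $\lesssim t\,\mathrm{Gap}_c(\pi)+T^{0.49}$, even if interrupted.
4. A probe returns $\nu_c(x)+e(x)$ for each $x$ with $d_\pi(x)>0$. After a modification on an event of negligible probability, the errors are centered and independent given the past, and $|e(x)|\le(t\,d_\pi(x))^{-1/2}$.

The next lemma is the core of the paper. Put $J=\lceil KL\rceil$.

**Lemma 2 (Algorithms 2 and 3).** Fix a local model, a set $\mathcal P$ of plans, a set $\mathcal C$ of its contexts, $t\le16T$ and $m\ge K^2L^2$. Suppose that each of $J+1$ rounds has a group of volunteers, with between $m$ and $16m$ from each context in $\mathcal C$ and no others.

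There is a procedure in which a volunteer makes $\lessapprox1$ probes of plans in $\mathcal P$. Their total time is $\lesssim t/J$ in each of the first $J$ rounds and $\lesssim t$ in the last. Afterwards, any trajectory with context $c\in\mathcal C$ can make at most $J$ such probes, of total time at most $t$, and obtain a vector $z$ satisfying w.h.p.
$$\sup_{\pi\in\mathcal P}\|z-\nu_c\|_\pi^2\lesssim\frac{K+K^5N/m}{t}.$$

The proofs are in Appendices C and D. We now apply Lemma 2 at finer and finer scales.

**Lemma 3.** For $n\ge K^6L^3$ there is a staged protocol with pool size $n$ and $I\lesssim K$ slots in which each trajectory has regret
$$\lesssim\sqrt{DT\,(K+K^9N/n)}.$$

*Proof.* Run Algorithm 1 and treat each class separately. Use the pseudometric
$$\mathrm{dist}(z,z')=\sup_\pi\Big|\sqrt{\mathrm{Gap}_z(\pi)}-\sqrt{\mathrm{Gap}_{z'}(\pi)}\Big|.$$
At scale $\varepsilon$ we maintain a list of at most $K$ vectors. The invariant is that each trajectory holds a list element $z$ with $\mathrm{dist}(z,\nu_c)\le\sqrt\varepsilon$. By Lemma 1, the list $\{\mathbf 0\}$ works at $\varepsilon=T^{-0.4}$. We pass from $\varepsilon$ to $\varepsilon/4$ in $J+2$ slots.

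*Active plans.* For a list element $z$, let $\mathcal P_z=\{\pi:\mathrm{Gap}_z(\pi)\le4\varepsilon\}$. For a trajectory holding $z$,
$$\{\mathrm{Gap}_c\le\varepsilon\}\subseteq\mathcal P_z\subseteq\{\mathrm{Gap}_c\le9\varepsilon\}. \tag{3}$$

Link list elements at distance at most $2\sqrt\varepsilon$. The elements within $\sqrt\varepsilon$ of $\nu_c$ are pairwise linked, so each context determines one connected component. For every $z$ in that component, $\mathrm{Gap}_c\le9K^2\varepsilon$ on $\mathcal P_z$.

*Training.* Run Lemma 2 for each $z$, with $\mathcal P=\mathcal P_z$ and with $\mathcal C$ the contexts of the component of $z$. In each of the first $J+1$ slots, a trajectory volunteers for each element of its component with probability $K^{-3}$, and for at most one element. When it is not probing, it follows the best basic plan for the vector it holds.

W.h.p. the hypothesis of Lemma 2 holds with $m=n/(4K^4)$. Put $\chi=K+K^9N/n$ and $t=L^CD\chi/\varepsilon^2$. Give the first $J$ slots a fixed length $\lesssim t/J+T^{0.85}$. Give the last two a fixed length $\lesssim t+T^{0.85}$ that is at least $t$.

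*Refinement.* In the last slot, a trajectory holding $z$ uses the final rule of Lemma 2 for $z$ and obtains a vector $z'$. Let $\gamma=1/400$. By the choice of $t$,
$$4\sqrt D\,\|z'-\nu_c\|_\pi\le\gamma\varepsilon\qquad\text{for all }\pi\in\mathcal P_z.$$

Consider a plan with $\mathrm{Gap}_c(\pi)=G>\varepsilon$. Mix it, with weight $\varepsilon/G$, with an optimal plan. By (3) the mixture lies in $\mathcal P_z$. Since $\|\cdot\|_\pi^2$ is affine in $\pi$, (2) gives for every plan
$$|V_{z'}(\pi)-V_c(\pi)|\le\gamma\big(\varepsilon+\sqrt{\varepsilon G}\big),\qquad G=\mathrm{Gap}_c(\pi).$$
It follows that $|\max V_{z'}-\max V_c|\le2\gamma\varepsilon$, and then that $|\mathrm{Gap}_{z'}(\pi)-G|\le3\gamma\varepsilon+\gamma\sqrt{\varepsilon G}$. Therefore
$$\mathrm{dist}(z',\nu_c)\le(\sqrt{3\gamma}+\gamma)\sqrt\varepsilon\le\delta:=\sqrt\varepsilon/10.$$

The new list is a maximal subset of the vectors $z'$ of this slot's pool with pairwise distances above $2\delta$. It has at most one element per context, and each $\nu_c$ is within $3\delta$ of it. Every trajectory takes an element within $4\delta$ of its own $z'$. That element is within $5\delta=\sqrt{\varepsilon/4}$ of $\nu_c$, which restores the invariant.

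*Regret.* A trajectory volunteers with probability at most $K^{-2}$, and then uses plans with gap at most $9K^2\varepsilon$. Otherwise its plans have gap at most $9\varepsilon$. So one scale costs
$$\lesssim\varepsilon t+\sqrt T\lesssim\sqrt{D\chi t}+\sqrt T,$$
where $\sqrt T$ absorbs all the additive overheads.

The first scale has $t\le T$. Each scale multiplies $t$ by $16$ and lasts at least $t$ steps. Hence there are $\lesssim1$ scales, and every scale that is started has $t\le16T$. ∎

**Proof of Theorem 1 (Algorithm 4).** Run a separate copy of the protocol of Lemma 3 for each power of two $n$ in $[K^6L^3,H]$. Every trajectory starts in the largest copy. When it leaves a copy, it starts the next smaller one from the beginning. All entry times are deterministic, so Lemma 3 applies to each copy.

At most $In$ trajectories leave copy $n$. Hence at most $\min\{H,2In\}\le\sqrt{2IHn}$ trajectories enter copy $n$. Their total regret there is
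$$\lesssim H\sqrt{DKT}+\sqrt{IHn}\,\sqrt{DTK^9N/n}\lesssim H\sqrt{DKT}+K^5\sqrt{DNHT}.$$
There are $O(\log H)$ copies.

A trajectory with no copy left learns alone. The algorithm of Boone and Zhang (2024) has regret $\widetilde O(\sqrt{DNT}+\mathrm{poly}(D,S,A)\,T^{1/4})$, which here is $\lesssim\sqrt{DNT}$. The number of such trajectories is $\lesssim\min\{H,K^7\}\le K^{3.5}\sqrt H$. Adding the contributions proves the theorem. ∎

### 3.3 Extensions

The number of trajectories and their lengths need not be known.

**Corollary 1.** There is a learner that knows only $S,A,D,K$ and whose regret after any total of $T_{\rm tot}=\sum_hT_h$ steps is at most
$$\widetilde O\Big(\sum_h\sqrt{DKT_h}+K^5\sqrt{DSA\,T_{\rm tot}}\Big)+H\big(2DSAK\log(2T_{\rm tot})\big)^C.$$

*Proof.* Cut each trajectory into segments of lengths $1,2,4,\dots$. Group the segments of length $2^j$, in order of arrival, into batches of sizes $1,2,4,\dots$. Run Theorem 1 on each batch.

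Let $H_j$ be the number of trajectories that start a segment of length $2^j$. The batch sizes for this $j$ sum to at most $2H_j$. Now use $\sum_jH_j2^{j/2}=O(\sum_h\sqrt{T_h})$ and $H_j2^j\le T_{\rm tot}$. ∎

## 4 Conclusions and Future Work

For a bounded number of equally likely contexts and long trajectories, the minimax regret of concurrent RL is $\widetilde\Theta(H\sqrt{DT}+\sqrt{DSAHT})$. No separation is needed, and the rate is the same for every schedule.

Four questions remain open.

1. Can the factor $K^5$ be reduced to the $\sqrt K$ of Theorem 2?
2. Algorithms 2 and 3 use exhaustive search. Is the same rate possible in polynomial time?
3. The additive term in Theorem 1 is a polynomial of large degree. What is its true size?
4. Does the rate survive when the contexts, or the schedule, are chosen adaptively?

## A List of Notations

| Notation | Meaning |
|---|---|
| $H,\ T$ | Number and length of trajectories |
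| $K,\ D,\ N$ | Number of contexts, diameter bound, $SA$ |
| $L,\ J$ | $C_0\log(HT)$ and $\lceil KL\rceil$ |
| $n,\ m$ | Pool size, and volunteers per context |
| $d_\pi,\ \nu_c$ | Visit frequencies of a plan, and vector of a context |
| $\lesssim,\ \lessapprox$ | At most, up to $L^C$ and up to $(DSAKL)^C$ |
| $\mathsf h^2(P,\hat P)$ | Squared Hellinger distance $\sum(\sqrt P-\sqrt{\hat P})^2$ |

## B Useful Lemmas

**Lemma 4.** Let $E,E'$ be independent $a\times b$ matrices with independent, centered, sub-Gaussian entries of variance proxy $\sigma^2$. Let $\Pi$ be a fixed orthogonal projection of rank $k$, and let $y\ge1$. With probability at least $1-e^{-y}$,
$$\|\Pi E\|^2\le C\sigma^2(k+b+y),\qquad\|E^\top E'\|\le C\sigma^2\big(\sqrt{a(b+y)}+b+y\big).$$

These are the standard consequences of Hoeffding's and Bernstein's inequalities on nets of the unit spheres (Vershynin, 2018, Sections 4.4–4.6).

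**Lemma 5.** Let $\mathsf h=\mathsf h(P,\hat P)$, and let $F$ take values in an interval of length $b$. Then $|\mathbb EF-\hat{\mathbb E}F|$ is at most each of
$$\text{(a) } b\,\mathsf h,\qquad\text{(b) } 2\mathsf h\sqrt{\widehat{\mathrm{Var}}\,F}+b\,\mathsf h^2,\qquad\text{(c) } \mathsf h\Big(\sqrt{\mathbb EF^2}+\sqrt{\hat{\mathbb E}F^2}\Big).$$
(d) Let $P,\hat P$ be the $\ell$-step path laws of one policy in two MDPs, and let $\eta(x)=\mathsf h^2(p(\cdot|x),\hat p(\cdot|x))$. Then $\mathsf h^2\le10\,\hat{\mathbb E}\sum\eta(x_t)$.

*Proof.* Parts (a)–(c) follow from Cauchy–Schwarz after factoring $P-\hat P$.

Part (d) is a known subadditivity property (see Foster et al., 2021); here is a short proof. Let $Z_t$ be the square root of the likelihood ratio $P/\hat P$ after $t$ steps. Let $\tau$ be the first time that $Z_t\ge2$, capped at $\ell$. Then
$$1-\hat{\mathbb E}Z_\tau=\tfrac12\hat{\mathbb E}\sum_{t\le\tau}Z_{t-1}\eta(x_t)\le\hat{\mathbb E}\sum\eta(x_t),$$
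$$\hat{\mathbb E}Z_\tau-\hat{\mathbb E}Z_\ell\le\hat{\mathbb E}[Z_\tau;Z_\tau\ge2]\le2\hat{\mathbb E}(Z_\tau-1)^2\le4(1-\hat{\mathbb E}Z_\tau).$$
Finally, $\mathsf h^2=2(1-\hat{\mathbb E}Z_\ell)$. ∎

**Lemma 6 (navigation).** In an unknown MDP of diameter at most $D$, a trajectory can visit any given pair $x$ within $\lessapprox1$ steps, w.h.p.

*Proof.* Run UCRL2 with reward $1$ at $x$ and $0$ elsewhere. The optimal gain is at least $1/(D+1)$. The regret after $t$ steps is at most $34DS\sqrt{At\log(t/\delta)}$ with probability $1-\delta$ (Jaksch et al., 2010, Theorem 2). This falls below $t/(D+1)$ for some $t\lessapprox1$. ∎

## C Proof of Lemma 1

All MDPs in this section have diameter at most $D$. Hats refer to a reference MDP $\hat{\mathcal M}$, and $\eta$ is defined as in Lemma 5(d).

### C.1 Close models

Call $b:\mathcal X\to[0,\infty)$ **$\rho$-cheap** in an MDP if, for every policy, start state and horizon $\ell$,
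$$\mathbb E\sum b(x_t)\lessapprox1+\rho\ell+\mathbb E\sum\Delta(x_t).$$
Call two MDPs **$\rho$-close** if $\eta/\rho$ is $\rho$-cheap in one of them.

**Claim.** If $\mathcal M$ and $\hat{\mathcal M}$ are $\rho$-close, then $|g-\hat g|\lessapprox\rho$, and they have the same $\rho$-cheap functions.

*Proof.* For a bonus $b$ with values in $[0,1]$, let $G(b)$ and $\hat G(b)$ be the optimal gains when $b$ is added to the reward. They are convex and increasing in $b$, and the corresponding biases have span at most $2D$. Inserting the bias of one MDP into the optimality equation of the other, Lemma 5(a) gives
$$G(b')\le\hat G(b'')+\max_x\big(b'-b''+3D\sqrt\eta\big)(x). \tag{4}$$
The same holds with the two MDPs exchanged.

Suppose that $\eta/\rho$ and $b$ are $\rho$-cheap in $\hat{\mathcal M}$. By (1) there is $\alpha\le1$ with $1/\alpha\lessapprox1$ such that $b_0=\alpha(b+\eta/\rho)$ satisfies $b_0\le1$ and $\hat G(b_0)\le\hat g+\rho$.

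Put $e=9D^2\rho/\alpha$, so that $3D\sqrt\eta\le b_0/4+e$. Then (4) and convexity give
$$g\le G(b_0/2)\le\hat g+2e,\qquad \hat g\le G(b_0/4)+e\le\tfrac12(g+\hat g+2e)+e.$$
Thus $|g-\hat g|\le4e$ and $G(b_0/2)\le g+6e$. By (1), every policy in $\mathcal M$ therefore has
$$\tfrac12\,\mathbb E\sum b_0(x_t)\le6e\ell+3D+\mathbb E\sum\Delta(x_t).$$
So $b$ and $\eta/\rho$ are $\rho$-cheap in $\mathcal M$. The converse follows by symmetry. ∎

### C.2 The three slots

Initially all contexts form one class. In each slot, a class has a quota $Q(x)$, and each of its trajectories collects $Q(x)$ fresh outcomes of every pair $x$.

Use the metric $\max_x\sqrt{Q(x)}\,\mathsf h(p(\cdot|x),p'(\cdot|x))$. By the method of types, each empirical kernel is w.h.p. within $\varrho=\sqrt{SL}$ of the true one.

Link pool members whose estimates are within $4\varrho$. The connected components are the new classes. A trajectory joins the class of any pool member within $2\varrho$ of its own estimate. Such a member exists, and it is linked to every pool member that shares the trajectory's context. So no context is split.

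As the reference of a new class, take any MDP of diameter at most $D$ within $\varrho$ of one member's estimate. All contexts of the class are within $(6K+2)\varrho$ of it. Hence
$$\eta(x)\lessapprox1/Q(x). \tag{5}$$

*First slot.* Take $Q\equiv Q_0=\lceil T^{0.48}\rceil$ and use Lemma 6. This takes $\lessapprox Q_0$ steps. Each context is then $T^{-0.24}$-close to its reference.

*Later slots.* Suppose that the contexts of a class are $\rho$-close to $\hat{\mathcal M}$, with $\rho\ge T^{-0.36}$. Put $\ell=\lceil1/\rho\rceil$. A *run* navigates to a start state and then uses a policy for $\ell$ steps.

Let $\varphi(x)$ be the largest expected number of visits to $x$ in $\hat{\mathcal M}$, over randomized runs with $\hat{\mathbb E}\sum\hat\Delta\le1$. Take $Q(x)=\lceil Q_0(1+\varphi(x))\rceil$. To fill this quota, make $32Q_0$ maximizing runs for each $x$ and collect any missing samples by navigation. Spend the rest of the slot on runs with zero reference gaps.

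For each of these runs, Lemma 5(d) gives $\mathsf h^2\lessapprox1/\ell$. By Lemma 5(b), the true expected number of visits to $x$ in a maximizing run is at least $\varphi(x)/2$, less a term $\lessapprox1$. So either $\varphi(x)\lessapprox1$, or the runs fill the quota w.h.p. by the Chernoff bound, since $\ell L\le Q_0$. In both cases navigation takes $\lessapprox Q_0$ steps, and a fixed slot length $\lessapprox Q_0\ell$ suffices.

Under $\hat{\mathcal M}$, the reward of a run is $\ell\hat g-\sum\hat\Delta$ plus a martingale with increments at most $D+1$, up to an error $D$. Its variance is thus $\lessapprox\ell$. By Lemma 5(b) and the Claim, each run has true regret $\lessapprox1$. The slot therefore has regret $\lessapprox Q_0$.

Mixing any run with a zero-gap run shows that it visits $x$ at most $\varphi(x)(1+\hat{\mathbb E}\sum\hat\Delta)$ times in expectation under $\hat{\mathcal M}$. Cutting longer horizons into runs, we find that $1/(1+\varphi)$ is $\rho$-cheap in $\hat{\mathcal M}$. By the Claim it is $\rho$-cheap in each context.

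Put $\rho'=\sqrt{\rho/Q_0}\le\rho$. By (5), the new reference satisfies
$$\eta/\rho'\lessapprox\frac{\rho'/\rho}{1+\varphi},$$
so it is $\rho'$-close to each of its contexts. The second slot thus reaches $\rho=T^{-0.36}$, and the third reaches $\rho=T^{-0.42}$.

### C.3 The local model

Now let $\rho=T^{-0.42}$, and let runs have length $\ell=\lceil T^{0.52}\rceil$. A *basic plan* is a start state together with a deterministic stationary policy that satisfies
$$\hat{\mathbb E}\sum_{t\le\ell}\hat\Delta(x_t)\le T^{0.11}\quad\text{from every start state.}$$

*Optimal policies qualify.* Take a zero-gap policy of a context and let $y=\hat{\mathbb E}\sum\hat\Delta$. Evaluate its reward in $\hat{\mathcal M}$ using the bias of the context. With (1) and closeness, this gives
$$y\lessapprox\rho\ell+\hat{\mathbb E}\sum\sqrt\eta\lessapprox\rho\ell+\sqrt{\rho\ell(\rho\ell+y)}.$$
So $y\lessapprox\rho\ell\lessapprox T^{0.1}$, as required.

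*Linearity.* Define $\xi_c(x)=\mathbb E[r+\hat v(s')|x]-\hat{\mathbb E}[r+\hat v(s')|x]$, so that $|\xi_c|\le(D+1)\sqrt\eta$. The true expected reward of a run is within $D$ of $\ell\hat g+\mathbb EF$, where $F=\sum_t(\xi_c-\hat\Delta)(x_t)$.

Let $\Gamma=\sum_t(|\xi_c|+\hat\Delta)(x_t)$. For the policy of a basic plan, from any start state,
$$\hat{\mathbb E}\sum\eta\lessapprox T^{-0.31},\qquad\mathsf h^2\lessapprox T^{-0.31},\qquad\hat{\mathbb E}\Gamma\lessapprox T^{0.11}. \tag{6}$$

Let $\gamma$ and $\hat\gamma$ be the largest values of $\mathbb E\Gamma$ and $\hat{\mathbb E}\Gamma$ over start states. The Markov property gives $\mathbb E\Gamma^2\le2\gamma^2$ and $\hat{\mathbb E}\Gamma^2\le2\hat\gamma^2$. Lemma 5(c), applied to $\Gamma$, yields $\gamma\le2\hat\gamma$. Applied to $F$, it yields
$$|\mathbb EF-\hat{\mathbb E}F|\lessapprox T^{0.11-0.155}.$$

Let $d_\pi(x)$ be the expected fraction of the run spent at $x$ under $\hat{\mathcal M}$, set to zero if it is below $T^{-0.3}$. Let $o_\pi=\hat g-\hat{\mathbb E}\sum\hat\Delta/\ell$. By Cauchy–Schwarz and (6), the discarded pairs contribute $\lessapprox T^{-0.15}T^{-0.415}$ to $\hat{\mathbb E}\sum\xi_c/\ell$. So the expected reward of a run is
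$$\ell\Big(o_\pi+\sum_xd_\pi(x)\xi_c(x)\Big)\quad\text{up to an error}\lessapprox1. \tag{7}$$

*Weights.* Put $w(x)^2=1+2\widehat{\mathrm{Var}}(r+\hat v(s')|x)$ and $\nu_c=\xi_c/w$. By (5), $\eta\lessapprox1/Q_0$, so $|\nu_c|\le1$. Since $p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2$, the true variance of $r+\hat v(s')$ is at most $w(x)^2$.

For $f=D-\hat v$ we have $\hat{\mathbb E}[f(s')|s,a]\ge f(s)-1$. Hence
$$\widehat{\mathrm{Var}}(\hat v(s')|s,a)\le\hat{\mathbb E}[f(s')^2|s,a]-f(s)^2+2D.$$
This telescopes along a run and gives $\sum_xd_\pi(x)w(x)^2\le16D$.

*Items 1 and 2.* By (6), $V_c(\pi)$ and $V_{\mathbf 0}(\pi)$ differ from $\hat g$ by $\lessapprox T^{-0.41}$. This proves item 1.

An optimal policy is a basic plan. So by (7), a full run has regret at most $\ell\,\mathrm{Gap}_c(\pi)$ plus a term $\lessapprox1$. An interrupted run has regret $\lessapprox\gamma+\rho\ell\lessapprox T^{0.11}$. Since $T/\ell\le T^{0.48}$, item 2 follows.

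*Items 3 and 4.* By Carathéodory's theorem, we may write $\pi=\sum_i\alpha_i\pi_i$ with at most $N+2$ basic plans, without changing $(o_\pi,d_\pi)$. A probe makes $\lceil CL\alpha_it/\ell+T^{0.31}\rceil$ runs of each $\pi_i$. The extra runs take $\lessapprox T^{0.83}$ steps and cost $\lessapprox T^{0.42}$. This proves item 3.

By (6) and Lemma 5(b), a run of $\pi_i$ visits $x$ at least $\ell d_{\pi_i}(x)/3$ times in expectation. So w.h.p. each $x$ with $d_\pi(x)>0$ is visited at least $k(x)=\lceil Lt\,d_\pi(x)+\sqrt T\rceil$ times. The probe returns the average, over the first $k(x)$ visits, of
$$\big(r+\hat v(s')-\hat{\mathbb E}[r+\hat v(s')|x]\big)/w(x).$$

We may draw the outcomes of each pair in advance from independent tables. The averages are then independent and have mean $\nu_c(x)$. By Bernstein's inequality, each error is at most $\sqrt{L/k(x)}$, except with probability $(HT)^{-20}$. Set the error to zero on that event. To restore mean zero, replace it by one of $\pm\sqrt{L/k(x)}$ on an independent event of probability at most $(HT)^{-18}$. This proves item 4. ∎

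## D Proof of Lemma 2

### D.1 Layers and tests

For $q\in\{\frac12,\frac14,\dots\}$ with $q\ge T^{-2}$, and $\pi\in\mathcal P$, let
$$E_{\pi,q}=\{x:q<d_\pi(x)\le2q\}.$$
Pairs with $d_\pi(x)\le2T^{-2}$ add at most $1/t$ to $\|z-z'\|_\pi^2$ when $z,z'\in[-1,1]^{\mathcal X}$. We ignore them.

For each $q$, cover the union of these sets greedily. At each step take the set with the most uncovered pairs, and call those pairs a **block**. To probe a block means to probe the plan that produced it.

For $\sigma=1,2,4,\dots$, the blocks with size in $[\sigma,2\sigma)$ form the **layer** $(q,\sigma)$. There are $\lesssim1$ layers, and each has two properties.

- It has $W\le N/\sigma$ blocks.
- Every $E_{\pi,q}$ has fewer than $2\sigma$ pairs in it. This follows from the greedy choice of its first block.

A **test** is a unit vector $u$ supported on the part of some $E_{\pi,q}$ that lies in one layer $(q,\sigma)$. Its **profile** is
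$$f(u)=\big(\sqrt q\,\langle u,\nu_c\rangle\big)_{c\in\mathcal C}.$$
A probe of $\pi$ for time $\tau$ measures $f(u)_c$ with sub-Gaussian noise of variance proxy $1/\tau$. So do probes, each for time $\tau$, of the blocks that meet the support of $u$.

Algorithm 2 keeps a list of tests called **labels**, initially empty. Let $B$ be the unknown matrix whose columns are their profiles, and let $B_c$ be its row for context $c$. Put $\lambda=(HT)^{-2}$. A test is **explained** if $\|f(u)-B\theta\|\le\lambda$ for some $\|\theta\|\le1$.

If $u$ is not explained, then $f(u)^\top(BB^\top+\lambda^2\mathrm{Id})^{-1}f(u)>1$. Adding it to the labels therefore at least doubles $\det(\mathrm{Id}+BB^\top/\lambda^2)$. With $J$ labels this determinant is at most $(1+JKN/\lambda^2)^K<2^J$. So fewer than $J$ unexplained tests can be added.

### D.2 One round of Algorithm 2

Put $\tau=t/J^2$. Every volunteer measures every label twice, each time with a probe of time $\tau$.

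For each layer and each $W'\in\{1,2,4,\dots\}\cup\{W\}$ with $W'\le W$, draw a common, uniformly random **sample** of $W'$ blocks. Two experiments are made on each sample.

- *Spread.* Every volunteer probes every sampled block for time $\tau/W'$.
- *Focused.* Divide the sampled blocks evenly among $G=\min\{W',\lfloor m/L\rfloor\}$ teams. Every volunteer joins a random team and probes each of its blocks twice, for time $\tau'=\tau/\lceil W'/G\rceil$.

The total probe time of a volunteer is $\lesssim t/J$.

Let $u$ be a test supported in the sample, with $s$ nonzero entries, and let $\|\theta\|\le1$. A volunteer's *residual* is its measurement of $u$ minus the $\theta$-combination of its label measurements. We use the following notation.

- $Y$ is the vector of residuals from the spread experiment and the first label measurements.
- $\Pi$ is the projection onto the span of the second label measurements, viewed as vectors indexed by volunteers.
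- If $u$ lies in one block, $\mathcal I$ is that block's team, and $Z_h,Z_h'$ are the two independent residuals of $h\in\mathcal I$ from the focused experiment.
- $\Phi=(s+J)W'/\tau$.

The pair $(u,\theta)$ **passes** if
$$\|Y\|^2\le Lm\Phi,\qquad\|\Pi Y\|^2\le L\Phi, \tag{8}$$
and, when $u$ lies in one block,
$$\sum_{h\in\mathcal I}Z_hZ_h'\le\frac L{\tau'}\Big(\sqrt{|\mathcal I|(s+J)}+s+J\Big). \tag{9}$$
A test is **rejected** if, for some sample containing it, no $\theta$ passes. If some test is rejected, add one such test to the labels. Otherwise Algorithm 2 stops.

Apply Lemma 4 with a union bound over the at most $N^s$ supports. Note that $\Pi$ is independent of the noise in $Y$. W.h.p. the noise alone satisfies (8) and (9) with $L/10$ in place of $L$, for all $u$ and $\theta$ simultaneously. So no explained test is rejected, and the algorithm stops within $J$ rounds.

### D.3 What passing implies

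Condition on the labels and on the set of volunteers in a round. Let context $c$ have $\omega_cm$ volunteers, where $1\le\omega_c\le16$. Give $\mathbb R^{\mathcal C}$ the inner product $\langle y,y'\rangle_\omega=\sum_c\omega_cy_cy_c'$.

Suppose that $(u,\theta)$ passes, and let $R=f(u)-B\theta$. A tilde expands a vector indexed by contexts into one indexed by volunteers.

*The spread experiment.* Fix in advance a vector $\zeta$ with $\|\zeta\|\le1$, and put $a=\|B\zeta\|_\omega^2$. The $\zeta$-combination of the second label measurements is $X=\widetilde{B\zeta}+e$, where $e$ is noise. W.h.p. $\|X\|^2\lesssim m(a+K/\tau)$. Also, the projection of $e$ onto the vectors that are constant on contexts has squared norm $\lesssim K/\tau$.

By (8), $\|\tilde R\|^2\lesssim m\Phi$ and $\|\Pi\tilde R\|^2\lesssim\Phi$. Since $m\langle R,B\zeta\rangle_\omega=\langle\Pi\tilde R,X\rangle-\langle\tilde R,e\rangle$, we get
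$$\langle R,B\zeta\rangle_\omega^2\lesssim\frac\Phi m\Big(a+\frac K\tau\Big). \tag{10}$$

*The focused experiment.* W.h.p. every team has $\Theta(m/G)$ members of each context. Write $\|\tilde R\|_{\mathcal I}$ for the norm restricted to the team.

The left side of (9) equals $\|\tilde R\|_{\mathcal I}^2$, plus the pure noise term, plus cross terms. By Lemma 4 the cross terms are $\lesssim\|\tilde R\|_{\mathcal I}\sqrt{(s+J)/\tau'}$ in absolute value. So $\|\tilde R\|_{\mathcal I}^2$ is $\lesssim$ the right side of (9). Now use $1/\tau'\le2W'/(G\tau)$, $m/G\lesssim1+m/W'$ and $K\le J$. For a test inside one block, this gives
$$\|R\|_\omega^2\lesssim\sqrt{\frac{K\Phi}{m\tau}}+\frac\Phi m. \tag{11}$$

Define
$$\kappa=\frac1\tau\Big(\frac{JN}m+\sqrt{\frac{KJN}m}\Big)\lesssim\frac{K+K^5N/m}t.$$
Suppose that $s\lesssim\beta\sigma$ and $W'\lesssim\beta W$ for some $\beta\le1$. Then $\Phi\lesssim\beta^2JN/\tau$, and (10) and (11) become
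$$\langle R,B\zeta\rangle_\omega^2\lesssim\beta^2(a+\kappa)^2, \tag{12}$$
$$\|R\|_\omega^2\lesssim\beta\kappa\qquad\text{for a test inside one block.} \tag{13}$$

### D.4 When the algorithm stops, the labels suffice

We show that w.h.p., if no test is rejected, then for all $c,c'\in\mathcal C$,
$$\sup_{\pi\in\mathcal P}\|\nu_c-\nu_{c'}\|_\pi^2\lesssim\|B_c-B_{c'}\|^2+\kappa+1/t. \tag{14}$$

Let $B^*$ be the adjoint of $B$ for the weighted inner product. Split $\mathbb R^{\mathcal C}$ into spectral subspaces of $BB^*$, called *bands*. The bottom band has eigenvalues in $[0,2a)$ with $a=\kappa/N$. The other bands have eigenvalues in $[a,2a)$ with $a=2^i\kappa/N$, $i\ge1$. There are $\lesssim1$ bands.

Fix a band and a layer, and write $\nu(x)=(\nu_c(x))_c$. Choose a unit vector $y$ in the band and a plan $\pi\in\mathcal P$ that maximize
$$\mathcal E=\sum_{x\in E_{\pi,q}\,\cap\,\text{layer}}q\,\langle y,\nu(x)\rangle_\omega^2.$$
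This choice does not depend on the round's samples, teams or noise. We claim that
$$\mathcal E\lesssim a+\kappa. \tag{15}$$

*Marked blocks.* Assume $\mathcal E>0$, and sort the blocks by their contribution to $\mathcal E$. By the bound on harmonic sums, there is an $i$ such that each of the top $i$ blocks contributes at least $\mathcal E/(iL)$. At least $b=\lceil i/2\rceil$ of them contain at most $4\sigma/b$ pairs of $E_{\pi,q}$. Mark $b$ such blocks. Each contributes at least $\mathcal E/(2bL)$.

*The sample size.* Set
$$j=\Big\lceil\frac{ba}{a+\kappa}\Big\rceil,\qquad\beta=\frac jb,\qquad\text{so that}\quad a\le\beta(a+\kappa).$$
Take the smallest available $W'\ge\min\{W,L\beta W\}$. Then $W'\lesssim\beta W$, and w.h.p. the sample of this size contains $j$ marked blocks.

Let $u$ be the test on the pairs of $E_{\pi,q}$ in these $j$ blocks, with entries proportional to $\langle y,\nu(x)\rangle_\omega$. It has $s\le4\beta\sigma$ nonzero entries, and
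$$\langle y,f(u)\rangle_\omega^2\ge\frac{\beta\mathcal E}{2L}.$$
Since $u$ is not rejected, some $\theta$ passes. Because $\langle y,B\theta\rangle_\omega^2\le\|B^*y\|^2\le2a$,
$$\beta\mathcal E\lesssim a+\langle y,R\rangle_\omega^2. \tag{16}$$

There are two cases.

- If $j=1$, then $u$ lies in one block, and (13) gives $\langle y,R\rangle_\omega^2\lesssim\beta\kappa$.
- If $j\ge2$, then $\beta\le2a/(a+\kappa)$. Also, the band is not the bottom one, because $b\le N$. Hence $\sqrt a\,y=B\zeta$ for some $\|\zeta\|\le1$. Now (12) gives $\langle y,R\rangle_\omega^2\lesssim\beta^2(a+\kappa)^2/a\le2\beta(a+\kappa)$.

In both cases the right side of (16) is $\lesssim\beta(a+\kappa)$. This proves (15).

Now decompose an arbitrary $y$ into bands and sum over layers. For every $\pi\in\mathcal P$, apart from the ignored pairs,
$$\sum_xd_\pi(x)\langle y,\nu(x)\rangle_\omega^2\lesssim\|B^*y\|^2+\kappa\|y\|_\omega^2.$$
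Taking $y=\mathbf e_c/\omega_c-\mathbf e_{c'}/\omega_{c'}$ proves (14).

### D.5 Algorithm 3

In the last round, every volunteer measures every label twice, with probes of time $t/J$. It also probes every block of every layer for time $t/W$. Put $\delta=\sqrt{LJ/t}$.

*Centers.* Using the first label measurements, choose $K$ centers and assign each volunteer to one, subject to the following condition. Any $J$ volunteers with the same center must have an average measurement within $\delta$ of it.

W.h.p. the rows $B_c$ with the true assignment satisfy this condition, by Lemma 4 and a union bound over at most $H^J$ subsets. So a valid choice exists. Each context has at least $KJ$ volunteers, and $J$ of them share a center. Hence every $B_c$ is within $2\delta$ of some center.

*The nearest center.* Suppose that a center $\mu^*$ is within $\varrho$ of $B_c$. Let $\mu$ be the center nearest to a fresh measurement $B_c+e$. Then
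$$\|\mu-\mu^*\|^2\le2\langle B_c+e-\mu^*,\ \mu-\mu^*\rangle.$$
W.h.p. the component of $e$ along each of the $K^2$ directions between centers is at most $\delta$. So $\|\mu-B_c\|\le3\varrho+2\delta$.

Reassign each volunteer to the center nearest to its second measurement. That center is within $8\delta$ of the volunteer's row of $B$. Keep the centers that receive at least $m/K$ volunteers. Every $B_c$ is within $8\delta$ of a kept center.

*Models.* For each kept center, average its volunteers' block measurements, using the most precise layer for each pair. Clip the result to $[-1,1]$, set unmeasured entries to zero, and call it $z$.

Let $\bar\nu$ be the average of these volunteers' true vectors. For a pair in layer $(q,\sigma)$, w.h.p. $(z-\bar\nu)(x)^2\lesssim KW/(mtq)$. Hence for every $\pi\in\mathcal P$,
$$\|z-\bar\nu\|_\pi^2\lesssim\frac1t+\sum_{\text{layers}}\sigma q\cdot\frac{KW}{mtq}\lesssim\frac{1+KN/m}t.$$

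*The final rule.* A trajectory with context $c$ measures each label with a probe of time $t/J$. It then takes the vector $z$ of the nearest kept center.

That center is within $26\delta$ of $B_c$. So each of its volunteers has a context $c'$ with $\|B_c-B_{c'}\|\le34\delta$. By (14) and convexity,
$$\sup_{\pi\in\mathcal P}\|z-\nu_c\|_\pi^2\lesssim\delta^2+\kappa+\frac{1+KN/m}t\lesssim\frac{K+K^5N/m}t.\qquad∎$$

## E Proof of Theorem 2

The construction is a variant of that of Jaksch et al. (2010). The first term of the bound also appears in Chen et al. (2022) and Nguyen and Mehta (2023).

Take the largest complete binary tree with at most $S-2$ nodes. At an inner node every action leads to a child, and both children are reachable. Call the pairs at the leaves *arms*. There are at least $SA/5$ of them.

An arm leads to a good state with probability $\frac12$, and otherwise to a bad state. One special arm has probability $\frac12+\varepsilon$ instead, where $\varepsilon\le1/8$. Both states return to the root after a geometric time of mean $D/8$. The good state pays $1$ per step, and all other states pay $0$. Since $D\ge C\log S$, the diameter is at most $D$.

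The times of the pulls are independent of the actions and outcomes, so we condition on them. With probability at least $\frac12$, a trajectory makes $\Omega(T/D)$ pulls at least $D$ steps before its end. Each such pull of a wrong arm loses $\Omega(\varepsilon D)$ against always pulling the special arm. That policy earns at least $Tg-D$.

We use the bandit bound of Auer et al. (2002, proof of Theorem 5.1). Suppose that the special arm is uniform among $k\ge2$ arms, that $n\ge k$, and that $\varepsilon=c_0\sqrt{k/n}$ for a small constant $c_0$. Then the first $n$ pulls contain at least $n/4$ wrong ones in expectation.

*First term.* Let the $K$ contexts have $K$ distinct, known special arms. The other trajectories carry no information about a given trajectory's context. Apply the bound to each trajectory with $k=K$ and $n=\Theta(T/D)$. The total loss is $\Omega(H\sqrt{DKT})$.

*Second term.* Draw each context's special arm independently and uniformly among all arms, and reveal the contexts. Since $H\ge K$, each context makes $\Omega(HT/(DK))$ pulls with constant probability. Apply the bound to each context with $k=\Theta(SA)$ and $n=\Theta(HT/(DK))$. The total loss is $\Omega(\sqrt{DKSAHT})$.

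The regret is at least the larger of these two losses, minus $HD$. Since $T\ge CDSA$, the term $HD$ is absorbed by the first loss. ∎
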